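# Density estimation at a point from observations with admixture: the limit law and the exact minimax quantile risk when the primary component fades or merges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a mixture of a known density and an unknown symmetric density, whose weight $p_N$ and center $a_N$ are also unknown. The weight may tend to zero, and the center may approach the center of symmetry of the admixture. For a primary density of known smoothness $\beta\ge1$ at a point, and under a nondegeneracy condition, we construct an asymptotically normal estimate of its value there. Under additional positivity and regularity conditions, we find the exact local asymptotic minimax risk for the quantiles of the error among all estimates, and show that our estimate attains it. For a symmetric admixture centered at zero, locally uniform consistency is then possible if and only if $\sqrt N p_N|a_N|\to\infty$. Ignorance of $(p_N,a_N)$ costs nothing asymptotically if and only if $|a_N|(Np_N^2)^{1/(4\beta+2)}\to\infty$.

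*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 62C20.

*Key words and phrases.* Mixture, kernel estimate, weak identifiability, exact minimax constant.

## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be i.i.d. with the probability density function (pdf)
$$\psi(y)=pf(y-a)+(1-p)f_0(y).\tag{1}$$
The admixture pdf $f_0$ is known. The weight $p$, the center $a$ and the even pdf $f$ of the primary component are not. Our object is the value $f(x)$ at a given point.

The model goes back to [1]. Root-$N$ estimates of $(p,a)$ are given in [2, 3], and efficient ones in [4]. Sugakova [5] proved that a plug-in kernel estimate of $f(x)$ and its symmetrization are asymptotically normal at the rate $N^{-2/5}$. She assumed that both components are twice continuously differentiable with finite variances, that $a$ differs from the mean of $f_0$, and that a consistent estimate of $a$ is available. The closest later work known to us is by Maiboroda and Sugakova [6], who symmetrize with adaptive weights. We use their idea and claim no novelty for such weighting.

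In these papers the parameters are fixed. Vanishing weight and shift were studied in [7] for the parametric model with $f=f_0$ known, where rates for $(p,a)$ were found up to logarithms.

This paper goes further in three ways.

1. The limit theorem is extended to $p\to0$ and to $a$ approaching the center of a symmetric admixture. It needs a nondegeneracy condition, but no moments and no derivatives of $f_0$. A second Gaussian term appears in the limit. For $\beta=2$ and fixed $p$, it enters already when the distance between the centers is of order $N^{-1/10}$.
2. Under condition (vi) below, our estimate is optimal among all estimates, including the constant, for the quantiles of the error. We know of no earlier result of this kind for $f(x)$ in model (1), even with fixed parameters.
3. Under the same conditions, the range of parameters covered is exactly the range in which locally uniform consistency is possible.

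Several tools are borrowed. A contrast built on the imaginary part of a characteristic function is used in [8]. Penalized estimation of a score through integration by parts is due to Cox [9], and the exchange of half-samples to Schick [10]. The optimal kernel is that of Sacks and Ylvisaker [11]. The principle that linear estimates are exactly optimal for one-sided errors over convex Gaussian models comes from [12, 13]. Model (1) is not convex in $(p,a,f)$, and our least favorable alternatives move all three parameters at once.

## 2. Statement of the Problem

The parameters may depend on $N$. The observations have the law $P_N$ with pdf
$$\psi_N(y)=p_Nf_N(y-a_N)+(1-p_N)f_0(y),$$
and $\mu_N$ is their empirical measure. The letters $p,a,f$ denote the limits of $p_N,a_N,f_N$, and $\psi$ is given by (1).

Fix $x\ge0$, $\beta\ge1$ and $\delta>0$. Let $\mathcal F(L)$ be the class of even pdfs $q$ for which some polynomial $T$ of degree less than $\beta$ satisfies
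$$|q(x+u)-T(u)|\le L|u|^\beta,\qquad |u|\le\delta .$$

If $f_0$ has a center of symmetry, we place the origin there and put $\rho(\alpha)=\alpha$. Otherwise we put $\rho(\alpha)=1$. Write
$$n=Np_N^2,\qquad \rho_N=|\rho(a_N)|,\qquad S_N=\sqrt n\,\rho_N .$$
We speak of the *merging case* if $f_0$ is even and $a=0$, and of the *separated case* otherwise. The estimate is built in three steps, and it does not depend on which case holds.

**Step 1.** Let $\varphi_0,\varphi,\varphi_N,\hat\varphi_N$ be the characteristic functions of $f_0,f,f_N,\mu_N$. Let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$, where $\nu$ is the standard normal law. The *pilot estimate* of $(p_N,a_N)$ is the first pair of rationals $\pi\in(0,1]$, $\alpha\ne0$, in a fixed enumeration, at which
$$\big\|\operatorname{Im}\big[e^{-it\alpha}\big(\hat\varphi_N(t)-(1-\pi)\varphi_0(t)\big)\big]\big\|_\nu\tag{2}$$
is within $1/N$ of its infimum. Its second coordinate is our $\hat a$. If $f_0$ is not even, its first coordinate is our $\hat p$.

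**Step 2.** If $f_0$ is even, we refine the estimate of $p_N$. Let $\mathcal H$ be the space of odd functions in the Sobolev space $H^3(\mathbb R)$, with norm $\|\cdot\|$. For $g\in\mathcal H$ put
$$B_\alpha(g)=\int_0^1\!\!\int g'(y-s\alpha)f_0(y)\,dy\,ds .$$
For $\alpha\ne0$ this equals $-\alpha^{-1}\int g(y-\alpha)f_0(y)dy$.

Split the sample into two halves with empirical measures $\mu'$ and $\mu''$. Let $(\tilde p,\tilde a)$ be the pilot estimate from the first half, and put
$$\tilde A(g)=\frac1{\tilde p}\int g'(y-\tilde a)\big[\mu'(dy)-(1-\tilde p)f_0(y)dy\big],$$
$$\tilde\Gamma(g)=\int g^2(y-\tilde a)\,\mu'(dy)+\big(\sqrt N\tilde p|\tilde a|\big)^{-1/2}\|g\|^2 .$$
Let $\tilde g$ minimize $\tilde\Gamma$ subject to $\tilde A(g)=0$ and $B_{\tilde a}(g)=1$, with $\tilde g=0$ if the constraints are incompatible. Put
$$p'=1+\frac1{\tilde a}\int\tilde g(y-\tilde a)\,\mu''(dy),\qquad \hat\tau^2=\int\tilde g^2(y-\tilde a)\,\mu'(dy).\tag{3}$$
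Exchanging the halves gives $p''$. We take $\hat p=(p'+p'')/2$ if this is positive, and $\hat p=1$ otherwise.

**Step 3.** For a kernel $K$ and a bandwidth $\hat h$, let
$$\hat f^\pm=\frac1{\hat p\hat h}\int K\Big(\frac{y-\hat a\mp x}{\hat h}\Big)\big[\mu_N(dy)-(1-\hat p)f_0(y)dy\big],$$
$$\hat\psi_\pm=\tfrac12N^{1/4}\mu_N\{y:|y-\hat a\mp x|\le N^{-1/4}\}+N^{-1}.$$
The estimate of $f_N(x)$ is
$$\hat f_N(x)=\frac{\hat\psi_-\hat f^++\hat\psi_+\hat f^-}{\hat\psi_++\hat\psi_-}.\tag{4}$$
Unlike in [5], the admixture is smoothed by the same kernel as the data. This removes $f_0$ from the bias.

## 3. Main results

We write $\Rightarrow$ for weak convergence, $\Phi$ for the standard normal distribution function, and $c_1,c_2,\dots$ for positive constants. The assumptions are as follows.

(i) $K$ is even, Lipschitz and compactly supported, $\int K=1$, and $\int u^jK(u)du=0$ for integers $1\le j<\beta$. We put $d^2=\int K^2$ and $D=\int|u|^\beta|K(u)|du$.

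(ii) $0<p_N<1$, $p_N\to p\in[0,1)$ and $a_N\to a\in\mathbb R$. The pdfs $f_N,f$ lie in $\mathcal F(L)$, and $f_N\to f$ in $L_1$. The pdf $f_0$ is continuous at $a\pm x$.

(iii) For every $\alpha\in\mathbb R$, the functions
$$U_\alpha(t)=\varphi(t)\frac{\sin t(a-\alpha)}{a-\alpha},\qquad V_\alpha(t)=\frac{\operatorname{Im}[e^{-it\alpha}\varphi_0(t)]}{\rho(\alpha)},$$
extended by continuity in $\alpha$, are linearly independent.

(iv) $S_N\to\infty$.

(v) $\hat h/h_N\to1$ in probability, where $h_N$ is nonrandom, $nh_N^2\to\infty$ and $nh_N^{2\beta+1}=O(1)$.

*Remark 3.1.* In the merging case $V_\alpha(t)=-\varphi_0(t)\sin(t\alpha)/\alpha$, so (iii) just says that $f\ne f_0$. In general, for given $a$ and $\alpha$ the independence fails for at most one $f$. Two normal components with different variances satisfy (iii) for every $a$. Some such condition is needed: if $f=f_0$ and $p<1/2$, then (1) is also a mixture with weight $2p$ and center $a/2$.

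Put $\psi_\pm=\psi(a\pm x)$ and
$$v=\frac{\psi_+\psi_-}{\psi_++\psi_-}\quad(x>0),\qquad v=\psi(a)\quad(x=0),$$
with $0/0=0$. In the merging case put $\Delta=f(x)-f_0(x)$ and
$$\tau^2=\inf\Big\{\int g^2\psi:\ g\in\mathcal H,\ \int g'f=0,\ \int g'f_0=1\Big\},\qquad\kappa=\Delta^2\tau^2 .$$
In the separated case put $\kappa=0$. If $f_0$ has finite Fisher information, then Lemma 4.3 gives
$$\tau^{-2}=\min_{c\in\mathbb R}\int\frac{(f_0'-cf')^2}{\psi}\in(0,\infty).\tag{5}$$
Here the integral is infinite for $c\ne0$ unless $f$ has an absolutely continuous version.

**Theorem 3.1.** *Let (i)–(v) hold, and let $b_N=\int K(u)f_N(x+h_Nu)du-f_N(x)$. Then $|b_N|\le LDh_N^\beta$ for large $N$, and*
$$\hat f_N(x)-f_N(x)=b_N+\frac{\zeta_N}{\sqrt{nh_N}}+\frac{\eta_N}{\sqrt n\,\rho_N},\tag{6}$$
*where $\zeta_N$ and $\eta_N$ behave as follows.*

1. *In the separated case, $\eta_N=0$ and $\zeta_N\Rightarrow N(0,d^2v)$. This remains true without (iii) if (4) is computed from any estimates for which $\hat p/p_N-1$ and $\hat a-a_N$ are $O_p(n^{-1/2})$.*
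2. *In the merging case, there are nonrandom $\tau_N\ge0$ with $\limsup\tau_N\le\tau<\infty$ such that, along any subsequence on which $\tau_N\to\tau_*$,*
$$(\zeta_N,\eta_N)\Rightarrow N\big(0,\operatorname{diag}(d^2v,\ \Delta^2\tau_*^2)\big).$$
*If $p>0$, $f_N=f$, and both $f$ and $f_0$ have finite Fisher information, then $\tau_N\to\tau$.*

The following special case is in the normalization of [5].

**Corollary 3.1.** *Let (i)–(iv) hold with $\beta=2$ and $K\ge0$. Let $p_N=p>0$ and $\hat h=CN^{-1/5}$, and let $f_N=f$ be twice continuously differentiable near $x$. In the merging case, let $f$ and $f_0$ have finite Fisher information. If $N^{1/10}\rho_N\to\gamma\in(0,\infty]$, then*
$$N^{2/5}\big(\hat f_N(x)-f(x)\big)\Rightarrow N\Big(\frac{C^2D}2f''(x),\ \frac{d^2v}{Cp^2}+\frac{\kappa}{\gamma^2p^2}\Big).$$
*If $N^{1/10}\rho_N\to0$, then $\sqrt N|a_N|\,(\hat f_N(x)-f(x))\Rightarrow N(0,\kappa/p^2)$.*

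The setting of [5] belongs to the separated case, and the estimates of $p$ and $a$ used there are root-$N$ consistent. So the second sentence of part 1 applies to it. In place of $v$, the two variances in [5] contain $\psi_+$ and, for $x>0$, $(\psi_++\psi_-)/4$. Neither is smaller than $v$. The biases in [5] also involve $f_0''$.

We turn to optimality, for which one more assumption is needed.

(vi) $f\in\mathcal F(L')$ for some $L'<L$, $f(x)>0$ and $v>0$. In the merging case, moreover, $\Delta\ne0$, and $f_0$ is positive, has finite Fisher information, and is $\lceil\beta\rceil$ times continuously differentiable near $x$.

Let $\Theta_N(\varepsilon)$ be the set of parameters $\theta=(\pi,\alpha,q)\in(0,1)\times\mathbb R\times\mathcal F(L)$ with
$$|\pi/p_N-1|\le\varepsilon,\qquad|\alpha-a_N|\le\varepsilon\rho_N,\qquad\|q-f\|_1\le\varepsilon .$$
Fix $z>0$. The *quantile risk* $\mathcal R_N(\bar f,\varepsilon)$ of a statistic $\bar f$ is the infimum of all $r>0$ such that
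$$\mathbf P_\theta\{\bar f-q(x)>r\}\le\Phi(-z),\qquad \mathbf P_\theta\{\bar f-q(x)<-r\}\le\Phi(-z)\qquad\text{for all }\theta\in\Theta_N(\varepsilon).$$

From now on, $K$ is the kernel
$$K(u)=\operatorname{sign}Q(u)\,\big(|Q(u)|-|u|^\beta\big)_+,\tag{7}$$
where $Q$ is an even polynomial of degree less than $\beta$ chosen so that (i) holds (Lemma 4.4). For $\beta=2$ it is a rescaled Epanechnikov kernel. Define
$$R_N=\min_{h>0}\Big\{LDh^\beta+z\sqrt{\frac{d^2v}{nh}+\frac{\kappa}{n\rho_N^2}}\Big\}.\tag{8}$$

The bandwidth is chosen from the data. Let $\hat n=N\hat p^2$, and let $\hat v$ be $v$ computed from $\hat\psi_\pm$. Let $\check f$ be the estimate (4) with bandwidth $\hat n^{-1/(2\beta+1)}$. Put $\hat\kappa=\hat\tau^2(\check f-f_0(x))^2$ if $f_0$ is even, and $\hat\kappa=0$ otherwise. Then $\hat h$ is the positive root of
$$L^2\hat n\,h^{2\beta+1}\big(d^2\hat v+\hat\kappa h/\rho(\hat a)^2\big)=z^2\hat v^2.\tag{9}$$

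**Theorem 3.2.** *Let (ii)–(iv) and (vi) hold.*

1. *For every $\varepsilon>0$,*
$$\liminf_{N\to\infty}\ \inf_{\bar f}\ \mathcal R_N(\bar f,\varepsilon)/R_N\ge1,$$
*where the infimum is over all statistics.*
2. *The estimate (4) with kernel (7) and bandwidth (9) satisfies*
$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \mathcal R_N(\hat f_N(x),\varepsilon)/R_N=1 .$$

Assumption (iv) cannot be weakened.

**Theorem 3.3.** *Let (ii), (iii) and (vi) hold, and let $S_N$ be bounded. Then for every $\varepsilon>0$ there is $r>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\bar f}\ \sup_{\theta\in\Theta_N(\varepsilon)}\mathbf P_\theta\{|\bar f-q(x)|>r\}>0 .$$

*Remark 3.2.* The order of $R_N$ is $n^{-\beta/(2\beta+1)}+(\sqrt n\rho_N)^{-1}$. In the separated case with $\beta=2$,
$$R_N=L^{1/5}\Big(\frac{15z^2v}{16Np_N^2}\Big)^{2/5}.$$
If $(p_N,a_N)$ is known, the same proofs give the risk (8) with $\kappa=0$: use the true values in (4), and take $\lambda_N=0$ in the lower bound. Substituting $h=Cn^{-1/(2\beta+1)}$ in (8) shows that the two risks are asymptotically equal if and only if $\rho_N^2n^{1/(2\beta+1)}\to\infty$.

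*Remark 3.3.* For example, let $f_0$ be standard normal, let $f$ be normal with variance $\sigma^2\ne1$, and let $p=a=0$. Then (5) gives $\tau^{-2}=1-(\sigma^2(2-\sigma^2))_+^{3/2}$.

*Remark 3.4.* The estimate in Theorem 3.2 uses $\beta$, $L$ and $z$. We make no claim about adaptation to $(\beta,L)$, or about the exact constant for quadratic loss.

## 4. Proofs of results

Since $\rho_N$ is bounded, (iv) gives $n\to\infty$ and $n^{-1/2}=O(1/S_N)$. We write $\bar\psi_N(y)=\psi_N(a_N+y)$.

**Lemma 4.1.** *Under (ii)–(iv), the pilot estimate $(\tilde p,\tilde a)$, computed from the whole sample or from a half of it, satisfies*
$$\tilde a-a_N=O_p(n^{-1/2}),\qquad \tilde p/p_N-1=O_p(1/S_N),\qquad\rho(\tilde a)/\rho(a_N)\to1\ \text{in probability}.$$

*Proof.* Put $\lambda=\pi/p_N-1$. If $\hat\varphi_N$ is replaced by its mean, the function inside the norm (2) becomes $p_NH_N(\lambda,\alpha)$, where
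$$H_N(\lambda,\alpha)=\operatorname{Im}\big[e^{-it\alpha}(e^{ita_N}\varphi_N+\lambda\varphi_0)\big]=(a_N-\alpha)U_{N,\alpha}+\lambda\rho(\alpha)V_\alpha .$$
Here $U_{N,\alpha}$ is $U_\alpha$ with $(\varphi_N,a_N)$ in place of $(\varphi,a)$. The replacement changes (2) by at most $\|\hat\varphi_N-E\hat\varphi_N\|_\nu=O_p(N^{-1/2})$, uniformly in $(\pi,\alpha)$. Since $H_N(0,a_N)=0$, we obtain
$$\|H_N(\tilde\lambda,\tilde a)\|_\nu=O_p(n^{-1/2}),\qquad\tilde\lambda=\tilde p/p_N-1 .$$

We first exclude large $\alpha$. The functions $e^{ita}\varphi$ and $\varphi_0$ are linearly independent. Otherwise they would coincide, so $a=0$ and $f=f_0$, contrary to (iii). Hence $G=e^{ita}\varphi+\lambda\varphi_0$ satisfies $\|G\|_\nu^2\ge c_1(1+\lambda^2)$ for all real $\lambda$. Also
$$2\|\operatorname{Im}(e^{-it\alpha}G)\|_\nu^2=\|G\|_\nu^2-\operatorname{Re}\int e^{-2it\alpha}G^2d\nu .$$
By the Riemann–Lebesgue lemma, the last integral is $(1+\lambda^2)o(1)$ as $|\alpha|\to\infty$, uniformly in $\lambda$. So there is $M$ such that $\|H_N\|_\nu\ge c_2$ for $|\alpha|>M$, all $\lambda$ and large $N$.

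On $[-M,M]$, the Gram matrix of $U_\alpha,V_\alpha$ in $L_2(\nu)$ is continuous and nonsingular. Moreover, $U_{N,\alpha}\to U_\alpha$ in $L_2(\nu)$ uniformly in $\alpha$. Thus, for large $N$,
$$\|H_N\|_\nu\ge c_3\big(|\alpha-a_N|+|\lambda\rho(\alpha)|\big),\qquad|\alpha|\le M .$$
It follows that $|\tilde a-a_N|+|\tilde\lambda\rho(\tilde a)|=O_p(n^{-1/2})$, and (iv) gives the remaining claims. □

**Lemma 4.2.** *Let $f_0$ be even and let (ii)–(iv) hold. Put $A_N(g)=\int g'f_N$. For large $N$ there are nonrandom $g_N\in\mathcal H$ with $A_N(g_N)=0$, $B_{a_N}(g_N)=1$ and $\|g_N\|=O(S_N^{1/4})$ such that $\tau_N^2=\int g_N^2\bar\psi_N$ is bounded, $\hat\tau^2-\tau_N^2=o_p(1)$, and*
$$\sqrt n\,a_N\Big(\frac{\hat p}{p_N}-1\Big)=Y_N+o_p(1),\qquad Y_N=\sqrt N\int g_N(y-a_N)\,(\mu_N-P_N)(dy).\tag{10}$$
*In the merging case, $\limsup\tau_N\le\tau<\infty$.*

*Proof.* Let $A(g)=\int g'f$. For $g(y)=\int\sin(ty)k(t)dt$ with $k\in C_c^\infty$, we have $A(g)=\int kU_a$ and $B_a(g)=-\int kV_a$. By (iii), there are $g^{(1)},g^{(2)}\in\mathcal H$ on which $(A,B_a)$ takes the values $(1,0)$ and $(0,1)$.

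Also $(A_N,B_{a_N})\to(A,B_a)$ pointwise on $\mathcal H$. Hence, for large $N$, an error of size $\epsilon$ in the constraints
$$A_N(g)=0,\qquad B_{a_N}(g)=1\tag{11}$$
can be corrected by adding a combination of $g^{(1)},g^{(2)}$ with coefficients $O(\epsilon)$.

Let $g_N$ minimize
$$\Gamma_N(g)=\int g^2\bar\psi_N+S_N^{-1/2}\|g\|^2$$
subject to (11). Correcting any fixed $g$ with $A(g)=0$ and $B_a(g)=1$, we find
$$\limsup\Gamma_N(g_N)\le\int g^2(y-a)\psi(y)dy .$$
This proves the assertions about $\|g_N\|$ and $\tau_N$.

Next we compare the empirical problem with this one. The sup norms of $g,g',g''$ are $O(\|g\|)$, and $\|g^2\|_{H^1}=O(\|g\|^2)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\sup_{\|u\|_{H^1}\le1}\Big|\int u\,d(\mu'-P_N)\Big|\le c_4\Big(\int\Big|\int e^{ity}(\mu'-P_N)(dy)\Big|^2\frac{dt}{1+t^2}\Big)^{1/2}=O_p(N^{-1/2}).$$
We shall use the identity
$$\mu'-(1-\tilde p)f_0=(\mu'-P_N)+p_Nf_N(\cdot-a_N)+(\tilde p-p_N)f_0 .\tag{12}$$
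Together with Lemma 4.1, these facts yield, uniformly in $g$,
$$|\tilde A(g)-A_N(g)|+|B_{\tilde a}(g)-B_{a_N}(g)|\le O_p(S_N^{-1})\|g\|,\tag{13}$$
$$\Big|\int g^2(y-\tilde a)\mu'(dy)-\int g^2\bar\psi_N\Big|\le O_p(S_N^{-1})\|g\|^2 .\tag{14}$$
Since $\|g\|^2\le S_N^{1/2}\Gamma_N(g)$, the bound (13) is $o_p(1)\Gamma_N(g)^{1/2}$, and $\tilde\Gamma=(1+o_p(1))\Gamma_N$ uniformly on $\mathcal H$.

By (13), with probability tending to one, $g_N$ can be made to satisfy the empirical constraints by adding a combination of $g^{(1)},g^{(2)}$ with coefficients $o_p(1)$. Therefore $\Gamma_N(\tilde g)\le\Gamma_N(g_N)+o_p(1)$. In the same way, $\tilde g$ can be corrected to a function $\bar g$ that satisfies (11), with $\Gamma_N(\bar g-\tilde g)=o_p(1)$.

The function $g_N$ is the element of least norm in the affine space (11). So
$$\Gamma_N(\bar g-g_N)=\Gamma_N(\bar g)-\Gamma_N(g_N)=o_p(1).$$
Thus $\Gamma_N(\tilde g-g_N)=o_p(1)$ and $\|\tilde g\|=O_p(S_N^{1/4})$. With (14), this gives $\hat\tau^2-\tau_N^2=o_p(1)$. It also gives
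$$\int\big[\tilde g(y-\tilde a)-g_N(y-a_N)\big]^2P_N(dy)=o_p(1),\tag{15}$$
because $\|\tilde g\|\,|\tilde a-a_N|=o_p(1)$.

From (3) and $B_{\tilde a}(\tilde g)=1$,
$$\tilde a(p'-p_N)=\int\tilde g(y-\tilde a)(\mu''-P_N)(dy)+p_N\int\tilde g(y+a_N-\tilde a)f_N(y)dy .$$
We have $\int\tilde gf_N=0$ by parity, and $A_N(\tilde g)=O_p(\|\tilde g\|/S_N)$ by (13). By Taylor's formula, $\sqrt N$ times the last term is
$$\sqrt n(a_N-\tilde a)A_N(\tilde g)+O\big(\sqrt n(a_N-\tilde a)^2\|\tilde g\|\big)=O_p(S_N^{-3/4}).$$
In the first term we may replace $\tilde g(y-\tilde a)$ by $g_N(y-a_N)$ at the cost $o_p(N^{-1/2})$. This follows from (15) and Chebyshev's inequality, conditionally on the first half. Finally, $\tilde a/a_N\to1$ in probability. Averaging over the two halves gives (10). □

**Lemma 4.3.** *In the merging case, let (ii)–(iv) hold and let $f_0$ have finite Fisher information $I_0$. Then (5) holds and $\liminf\tau_N>0$. If also $p>0$, $f_N=f$ and $f$ has finite Fisher information, then $\tau_N\to\tau$.*

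*Proof.* For $g$ admissible in the definition of $\tau$, we have $1=-\int g(f_0'-cf')$ whenever the integral in (5) is finite. By the Cauchy–Schwarz inequality, that integral is at least $\tau^{-2}$. Taking $c=0$ gives $\tau^2\ge(1-p)/I_0>0$.

Conversely, on the kernel of $A$ the functional $B_0$ has norm $1/\tau$ with respect to $L_2(\psi)$. So it is represented there by an odd $\ell$ with $\int\ell^2\psi=\tau^{-2}$. Hence, for some $c$,
$$\int g'(f_0-cf)=\int g\ell\psi\qquad\text{for all }g\in\mathcal H .$$
For even test functions both sides vanish. Thus $(f_0-cf)'=-\ell\psi$ in the sense of distributions, and (5) follows.

Now put
$$E_N=\frac{\sqrt{f_0(\cdot+a_N)}-\sqrt{f_0(\cdot-a_N)}}{a_N},\qquad F_N=\sqrt{f_0(\cdot+a_N)}\,E_N .$$
Then $E_N\to2(\sqrt{f_0})'$ in $L_2$. The function $\sqrt{f_0(\cdot+a_N)f_0(\cdot-a_N)}$ is even, so $1=B_{a_N}(g_N)=-\int g_NF_N$. Therefore $1\le\tau_N^2\|E_N\|_2^2/(1-p_N)$, and $\liminf\tau_N>0$.

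Under the additional assumptions $\int g_Nf'=0$. So, for $c$ attaining the minimum in (5),
$$1\le\tau_N^2\int\frac{(F_N-cf')^2}{\bar\psi_N}.$$
The ratios $f_0(\cdot+a_N)/\bar\psi_N$ and $f/\bar\psi_N$ are bounded. By dominated convergence the integral tends to $\tau^{-2}$. Hence $\liminf\tau_N\ge\tau$. □

*Proof of Theorem 3.1.* Let $T_N$ and $T$ be the polynomials of $f_N$ and $f$. For $t\le\delta$,
$$\int_{-t}^t|T_N-T|\le\|f_N-f\|_1+4Lt^{\beta+1}.$$
By equivalence of norms on polynomials, the coefficients of $T_N$ are bounded, and $T_N(0)\to T(0)$. Consequently,
$$f_N(y_N)\to f(x)\ \text{ if }y_N\to\pm x,\qquad\psi_N(y_N)\to\psi_\pm\ \text{ if }y_N\to a\pm x.\tag{16}$$
Let $G_N$ be the distribution function of $\mu_N-P_N$. Since $\sup|G_N|=O_p(N^{-1/2})$, (16) gives $\hat\psi_\pm\to\psi_\pm$ in probability.

Write $h=h_N$ and $\hat\lambda=\hat p/p_N-1$. By Lemmas 4.1 and 4.2,
$$\hat a-a_N=O_p(n^{-1/2}),\qquad\hat\lambda=O_p(1/S_N).$$
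In the separated case nothing else about $(\hat p,\hat a)$ is used. Put
$$\hat K(u)=\frac1tK\Big(\frac{u-s}t\Big),\qquad s=\frac{\hat a-a_N}h,\qquad t=\frac{\hat h}h .$$
By (v), $s\to0$ and $t\to1$ in probability. So $\hat K\to K$ in $H^1$, and with probability tending to one $\hat K$ is supported in a fixed interval $[-M,M]$. The analogue of (12) for the whole sample gives
$$(1+\hat\lambda)\hat f^\pm=\frac{Z^\pm(\hat K)}{\sqrt{nh}}+\int\hat K(\pm u)f_N(x+hu)du+\hat\lambda\int\hat K(u)f_0(a_N\pm x+hu)du,\tag{17}$$
where
$$Z^\pm(k)=\sqrt{N/h}\int k\Big(\frac{y-a_N\mp x}h\Big)dG_N(y).$$

We treat the three terms in turn. Integration by parts gives $Z^\pm(k)=-\int k'W^\pm$, where
$$W^\pm(u)=\sqrt{N/h}\,\big[G_N(a_N\pm x+hu)-G_N(a_N\pm x)\big].$$
By (16), $E\int_{-M}^M(W^\pm)^2=O(1)$. Hence $Z^\pm(\hat K)=Z^\pm(K)+o_p(1)$.

In the second term, split $f_N(x+hu)$ into $T_N(hu)$ and a remainder bounded by $Lh^\beta|u|^\beta$. The kernel reproduces $T_N$, so the polynomial contributes $T_N(\pm(\hat a-a_N))=f_N(x)+O_p(n^{-1/2})$. The remainder contributes $b_N+o_p(h^\beta)$, and $|b_N|\le LDh^\beta$. Both errors are $o_p((nh)^{-1/2})$.

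The third integral tends to $f_0(a\pm x)$. Subtracting $(1+\hat\lambda)f_N(x)$ from (17) and dividing by $1+\hat\lambda$, we get
$$\hat f^\pm-f_N(x)=b_N+\frac{Z^\pm(K)+o_p(1)}{\sqrt{nh}}+\hat\lambda\big(f_0(a\pm x)-f(x)+o_p(1)\big).\tag{18}$$

Let $w_\pm=\psi_\mp/(\psi_++\psi_-)$ and $Z_N=w_+Z^+(K)+w_-Z^-(K)$. If $\psi_+=\psi_-=0$, take $w_\pm=1/2$; in that case $Z^\pm(K)=o_p(1)$. By (16), $\operatorname{Var}Z^\pm(K)\to d^2\psi_\pm$. For $x>0$ the two kernels eventually have disjoint supports, so the covariance tends to zero. For $x=0$ we have $Z^+=Z^-$. In both cases $\operatorname{Var}Z_N\to d^2v$.

The summands of $Z_N$ are uniformly $O((Nh)^{-1/2})=o(1)$, so $Z_N\Rightarrow N(0,d^2v)$. In the separated case, the last term of (18) is $o_p((nh)^{-1/2})$. This proves part 1.

In the merging case, (10) and (18) give (6) with
$$\zeta_N=Z_N+o_p(1),\qquad\eta_N=-\operatorname{sign}(a_N)\,\Delta\,Y_N+o_p(1).$$
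The mean of $g_N(\xi_1-a_N)$ is $-(1-p_N)a_N\to0$, so $\operatorname{Var}Y_N=\tau_N^2+o(1)$. The summands of $Y_N$ are uniformly $O(S_N^{1/4}N^{-1/2})=o(1)$.

It remains to find the covariance. Now $w_\pm=1/2$, so $Z_N$ is the normalized centered sum of the values $k_N(\xi_j-a_N)$ of the even function
$$k_N(y)=\frac1{2\sqrt h}\Big[K\Big(\frac{y-x}h\Big)+K\Big(\frac{y+x}h\Big)\Big].$$
Since $g_N$ is odd,
$$\int g_Nk_N\bar\psi_N=\frac12\int g_N(y)k_N(y)\big[\bar\psi_N(y)-\bar\psi_N(-y)\big]dy .$$
By (16), $\sqrt{\bar\psi_N(y)}-\sqrt{\bar\psi_N(-y)}\to0$ uniformly on the support of $k_N$. Factoring the difference of squares and applying the Cauchy–Schwarz inequality bounds the integral by $o(1)\tau_N\|k_N\|_2\to0$. So $\operatorname{Cov}(Y_N,Z_N)\to0$. Lindeberg's theorem and Lemma 4.3 give part 2. □

Corollary 3.1 follows because there $b_N=\frac12Dh_N^2f''(x)+o(h_N^2)$.

The next lemma records known properties of the kernel of [11]; we include a short proof.

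**Lemma 4.4.** *There is an even polynomial $Q$ of degree less than $\beta$ for which (7) satisfies (i). For this kernel,*
$$|K(u)-Q(u)|\le|u|^\beta,\qquad K(0)=D+d^2,\qquad d^2=2\beta D .$$

*Proof.* Minimize $\frac12\int(|Q|-|u|^\beta)_+^2du-Q(0)$ over even polynomials of degree less than $\beta$. This function is differentiable and coercive. At a minimum, $\int KT=T(0)$ for all even $T$ of degree less than $\beta$, and the same holds for odd $T$ by parity. The other requirements of (i) and the first inequality are immediate from (7).

Where $K\ne0$, we have $K=Q-|u|^\beta\operatorname{sign}K$. Hence $d^2=Q(0)-D=K(0)-D$, and
$$-\frac{d^2}2=\int uKK'=\int KuQ'-\beta D=-\beta D.\qquad\square$$

*Proof of Theorem 3.2, upper bound.* For given $h$, write
$$s_1^2=\frac{d^2v}{nh},\qquad s_2^2=\frac\kappa{n\rho_N^2},\qquad s^2=s_1^2+s_2^2 .$$
Since $d^2=2\beta D$, the minimizer $h_N$ in (8) is the unique root of
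$$Lnh^{\beta+1}s=zv,\qquad\text{that is,}\qquad L^2nh^{2\beta+1}\big(d^2v+\kappa h/\rho_N^2\big)=z^2v^2.\tag{19}$$
Thus $nh_N^{2\beta+1}=O(1)$. One of the two terms on the left is at least half of the right side. So either $h_N\ge c_5n^{-1/(2\beta+1)}$, or $h_N^4\ge h_N^{2\beta+2}\ge c_5S_N^2/n^2$. In both cases $nh_N^2\to\infty$.

Take any sequence of parameters that satisfies (ii) and (iv) with the given limit $(p,a,f)$. In the merging case, pass to a subsequence on which $\tau_N\to\tau_*$; Lemmas 4.2 and 4.3 give $0<\tau_*\le\tau$. Let $h_N^*,s^*,R_N^*$ be defined with $\tau_*$ in place of $\tau$, so that $R_N^*\le R_N$. In the separated case the starred quantities are the unstarred ones.

By Theorem 3.1, $\check f\to f(x)$ in probability. In the merging case, therefore, every coefficient of (9) equals the corresponding coefficient of the starred equation (19) times $1+o_p(1)$. In the separated case, the extra term in (9) is negligible, because $\hat\kappa/\rho(\hat a)^2=O_p(1)$ and $\hat h=o_p(1)$. Multiplying $h$ by $t>1$ multiplies the left side of (19) by at least $t$. Hence $\hat h/h_N^*\to1$ in probability.

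Theorem 3.1 now gives $(\hat f_N(x)-f_N(x)-b_N)/s^*\Rightarrow N(0,1)$, and $|b_N|+zs^*\le R_N$. So, along the whole sequence and for every $\gamma>1$,
$$\limsup\mathbf P\{\pm(\hat f_N(x)-f_N(x))>\gamma R_N\}\le\Phi(-\gamma z)<\Phi(-z).\tag{20}$$

Suppose that the limit in part 2 exceeds 1. Then there are $\gamma'>1$, $N_k\to\infty$, $\varepsilon_k\to0$ and $\theta_k\in\Theta_{N_k}(\varepsilon_k)$ under which one of the two deviations exceeds $\gamma'R_{N_k}$ with probability greater than $\Phi(-z)$. The sequence $\theta_k$ satisfies (ii) and (iv) with the same limit, and its own quantity (8) is $(1+o(1))R_{N_k}$. This contradicts (20). The limit is therefore at most 1, and equality will follow from part 1. □

For the lower bound we first regularize $f$. In the merging case, let $c$ attain the minimum in (5). In the separated case, put $c=0$.

**Lemma 4.5.** *Under (ii), (iii) and (vi), there are $L^*<L$ and pdfs $f^*\in\mathcal F(L^*)$ that coincide near $x$ with a polynomial of degree less than $\beta$, and for which $\|f^*-f\|_1$ and $|f^*(x)-f(x)|$ are arbitrarily small. In the merging case they can be chosen so that*
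$$J^*=\int\frac{(f_0'-cf^{*\prime})^2}{pf^*+(1-p)f_0}$$
*is also arbitrarily close to $\tau^{-2}$. If $c\ne0$, they can moreover be taken in $H^1$ and compactly supported.*

*Proof.* If $c\neq0$, take the absolutely continuous version of $f$. It satisfies $\int f'^2/\psi<\infty$, so $f'$ is integrable and locally square integrable.

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For small $t$, subtract $\chi(u/t)(f(x+u)-T(u))$ from $f(x+u)$. If $x>0$, make the mirror change near $-x$.

The result is nonnegative because $f(x)>0$. It differs from $f$ by $O(t^\beta)$ on a set of length $O(t)$. Near $x$ the remainder is multiplied by $1-\chi$, and the mirror change raises the constant $L'$ by $o(1)$ as $t\to0$. If $c\ne0$, the derivative changes by at most $|f'(x+u)-T'(u)|+O(t^{\beta-1})$ for $|u|\le2t$, which tends to zero in $L_2$.

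If $c\ne0$, we also cut the tails. For $|y|>M$, replace $f$ by $\vartheta^2f$, where
$$\vartheta=\big(2-\sqrt{f(M)/f}\,\big)_+ ,$$
and $\vartheta=0$ if $f(M)=0$. The new function is continuous, has compact support, and has derivative $2\vartheta f'$ for $|y|>M$. Since $\vartheta\le2$,
$$\frac{(2\vartheta f')^2}{p\vartheta^2f+(1-p)f_0}\le\frac{16f'^2}{\psi}.$$
So the tails contribute $o(1)$ to $J^*$ and to the $L_1$ distance as $M\to\infty$.

Finally, divide by the total mass, which tends to 1. □

*Proof of Theorem 3.2, lower bound.* Fix $\varepsilon>0$ and $0<\gamma<\gamma_1<1$. Let $h=h_N$ solve (19), and let $s_1,s_2,s$ correspond to it. From (19),
$$Lh^\beta d^2=\frac{zs_1^2}s,\qquad nL^2h^{2\beta+1}d^2=\frac{z^2v\,s_1^2}{s^2}.\tag{21}$$
Take $f^*$ from Lemma 4.5; how close it must be to $f$ is specified below. Let $v^*$ and $\Delta^*$ be $v$ and $\Delta$ computed for $f^*$. In the separated case, all expressions that involve $\Delta$, $\tau$ or $J^*$ are omitted.

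*The local perturbation.* Let $\chi_0$ be a smooth even nonnegative function that equals 1 near $\pm x$ and is supported in a sufficiently small neighborhood of $\pm x$. Put
$$\omega_N(y)=\pm\gamma_1Lh^\beta\Big[K\Big(\frac{y-x}h\Big)+K\Big(\frac{y+x}h\Big)\Big]-m_N\chi_0(y),$$
keeping only one of the two kernels if $x=0$. The number $m_N=O(h^{\beta+1})$ is chosen so that $\int\omega_N=0$. The sign is that of $-\Delta$ in the merging case, and is arbitrary otherwise.

For large $N$, both $f^*+\omega_N$ and $f^*-\omega_N$ belong to $\mathcal F(L_1)$ with a fixed $L_1<L$. To see this, approximate $\omega_N(x+u)$ by the polynomial $\pm\gamma_1Lh^\beta Q(u/h)-m_N$. In a fixed small neighborhood of $u=0$, the remainder of $f^*$ vanishes, and that of $\omega_N$ is at most $\gamma_1L|u|^\beta$ by Lemma 4.4. On the rest of $[-\delta,\delta]$, the total remainder is at most $L^*|u|^\beta+o(1)$, because $\deg Q<\beta$.

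*The transfer of mass between the components.* In the merging case put
$$e_\alpha(y)=\frac{\sqrt{f_0(y+\alpha)f_0(y-\alpha)}}{C_\alpha},$$
where $C_\alpha$ makes $e_\alpha$ a pdf. Since $\sqrt{f_0}\in H^1$, we have $C_\alpha=1-O(\alpha^2)$. By (vi), $e_\alpha\in\mathcal F(L_0)$ for some $L_0$ and all small $\alpha$, and $e_\alpha(x)\to f_0(x)$. Moreover, as $\alpha\to0$,
$$\frac{e_\alpha(\cdot-\alpha)-f_0}{\alpha\sqrt{f_0}}=\frac{C_\alpha^{-1}\sqrt{f_0(\cdot-2\alpha)}-\sqrt{f_0}}{\alpha}\longrightarrow-\frac{f_0'}{\sqrt{f_0}}\quad\text{in }L_2.\tag{22}$$
Let
$$w_N=2\gamma_1z\tau s_2/s,\qquad\lambda_N=w_N/S_N,\qquad a_N'=a_N(1-c\lambda_N).$$
In the separated case let $\lambda_N=0$ and $a_N'=a_N$. The sequence $w_N$ is bounded, so $\lambda_N\to0$ and $a_N'-a_N=O(n^{-1/2})=o(h)$.

*The two hypotheses.* Consider $\theta^0=(p_N,a_N,q^0)$ and $\theta^1=(p_N(1+\lambda_N),a_N',q^1)$, where
$$q^0=f^*-\omega_N,\qquad q^1=\frac{f^*+\omega_N+\lambda_Ne_{a_N'}}{1+\lambda_N}.$$
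If $\|f^*-f\|_1<\varepsilon$, both belong to $\Theta_N(\varepsilon)$ for large $N$. We have
$$(1+\lambda_N)\big(q^1(x)-q^0(x)\big)=(2+\lambda_N)\omega_N(x)+\lambda_N\big(e_{a_N'}(x)-f^*(x)\big),$$
and the two terms on the right have the same sign. By Lemma 4.4, (21) and $s_2=\tau|\Delta|/S_N$,
$$|q^1(x)-q^0(x)|=(2\gamma_1+o(1))\Big(LDh^\beta+\frac{zs_1^2}s+\frac{zs_2^2}s\Big|\frac{\Delta^*}\Delta\Big|\Big).$$
Since $R_N=LDh^\beta+zs$, for $f^*$ close enough to $f$ and large $N$ we obtain
$$|q^1(x)-q^0(x)|>2\gamma R_N.\tag{23}$$

*The likelihood ratio.* Let $\psi^0,\psi^1$ be the pdfs of an observation under the two hypotheses. Write $\psi^1/\psi^0-1=\ell_N=\ell_{N,1}+\ell_{N,2}$, where
$$\ell_{N,1}\psi^0=p_N\big[\omega_N(\cdot-a_N)+\omega_N(\cdot-a_N')\big],$$
$$\ell_{N,2}\psi^0=p_N\big[f^*(\cdot-a_N')-f^*(\cdot-a_N)+\lambda_N\big(e_{a_N'}(\cdot-a_N')-f_0\big)\big].$$

Near $a\pm x$ the pdf $\psi^0$ is bounded away from zero, so $\sup|\ell_{N,1}|\to0$. The term with $m_N$ contributes $O(nh^{2\beta+2})\to0$ to $N\int\ell_{N,1}^2\psi^0$. Using $a_N'-a_N=o(h)$ and (21), we find
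$$N\int\ell_{N,1}^2\psi^0=4\gamma_1^2z^2\,\frac{s_1^2}{s^2}\,\frac v{v^*}+o(1).$$

In the separated case $\ell_{N,2}=0$. In the merging case, $f_0/\psi^0$ is bounded and converges locally in measure, and $f_0$ is bounded away from zero on compact sets. So (22) and Lemma 4.5 give, in $L_2$,
$$\sqrt N\,\ell_{N,2}\sqrt{\psi^0}=\operatorname{sign}(a_N)\,w_N\,\frac{cf^{*\prime}-f_0'}{\sqrt{pf^*+(1-p)f_0}}+o(1).\tag{24}$$

The sequence (24) is relatively compact in $L_2$. The sequence $\sqrt N\ell_{N,1}\sqrt{\psi^0}$ is bounded in $L_2$ and, up to $o(1)$, is supported on a set of length $O(h)$. Their inner product therefore tends to zero, and
$$\sigma_N^2:=N\int\ell_N^2\psi^0=4\gamma_1^2z^2\Big(\frac{s_1^2}{s^2}\frac v{v^*}+\frac{s_2^2}{s^2}\tau^2J^*\Big)+o(1).$$
For $f^*$ close enough to $f$, this gives $\limsup\sigma_N<2z$.

By (24), $\ell_{N,2}\to0$ locally in measure. Together with the compactness in (24) and $\sup|\ell_{N,1}|\to0$, this yields Lindeberg's condition:
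$$N\int\ell_N^2\,\mathbf 1\{|\ell_N|>t\}\,\psi^0\to0\qquad\text{for every }t>0 .$$
Also $\int\ell_N\psi^0=0$. Pass to a subsequence on which $\sigma_N\to\sigma<2z$. Under $\theta^0$,
$$\sum_j\ell_N(\xi_j)\Rightarrow N(0,\sigma^2),\qquad\sum_j\ell_N^2(\xi_j)\to\sigma^2,\qquad\max_j|\ell_N(\xi_j)|\to0,$$
the last two in probability. So the likelihood ratio $\Lambda_N=\prod_j(1+\ell_N(\xi_j))$ satisfies $\log\Lambda_N\Rightarrow N(-\sigma^2/2,\sigma^2)$. The two error probabilities of any test between $\theta^0$ and $\theta^1$ add up to at least
$$E_{\theta^0}\min(1,\Lambda_N)\to2\Phi(-\sigma/2)>2\Phi(-z).$$

If a statistic $\bar f$ had $\mathcal R_N(\bar f,\varepsilon)<\gamma R_N$, then by (23), comparing $\bar f$ with $(q^0(x)+q^1(x))/2$ would give a test whose two errors are each at most $\Phi(-z)$. This is impossible for large $N$. Since $\gamma<1$ is arbitrary, part 1 follows. □

*Proof of Theorem 3.3.* In the merging case, fix a small $\lambda>0$ and compare
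$$(p_N,a_N,f)\qquad\text{with}\qquad\Big(p_N(1+\lambda),\ a_N,\ \frac{f+\lambda e_{a_N}}{1+\lambda}\Big).$$
The values of the primary pdfs at $x$ differ by $\lambda|\Delta|/(1+\lambda)+o(1)$. By (22), $\sigma_N^2=O(na_N^2)=O(1)$.

In the separated case, compare $(p_N,a_N,f^*-\omega)$ with $(p_N,a_N,f^*+\omega)$, where $\omega$ is $\omega_N$ built with a small fixed $h$. The values at $x$ differ by $2|\omega(x)|>0$, and $\sigma_N^2=O(n)=O(1)$.

In both cases the two parameters lie in $\Theta_N(\varepsilon)$ for large $N$, and $E_{\theta^0}\Lambda_N^2\le e^{\sigma_N^2}$ is bounded. For every event $\mathcal E$,
$$\mathbf P_{\theta^1}(\mathcal E)^2\le e^{\sigma_N^2}\,\mathbf P_{\theta^0}(\mathcal E).$$
So the sum of the errors of any test is bounded away from zero. It remains to take $r$ smaller than half the limiting difference of the values at $x$. □
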